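# HIGHER DERIVATIVES OF METRIC PROJECTIONS ON SETS OF SMALL DIMENSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We find the infimum of the Hausdorff dimensions of the sets which contain a point of $d$-fold differentiability of every $C^{d-1,1}$ map from $R^n$ to $R^m$. It is $n-r$, where $r$ is the largest dimension of a linear subspace on which $m$ general complex forms of degree $d$ in $n$ variables vanish. The case $m=1$, $d=p+1$ settles the corresponding question for the $p$th derivative of the metric projection onto a compact $C^{p,1}$ convex body in $R^{n+1}$.

*Key words and phrases.* Metric projection, Rademacher's theorem, universal differentiability set, Hausdorff dimension, Fano scheme, difference of convex functions.

**Introduction.** Let $K$ be a compact convex neighborhood of the origin in $R^{n+1}$, and let $P_K$ be its metric projection. Holmes [11] proved that $P_K$ is of class $C^p$ outside $K$ when $\partial K$ is of class $C^{p+1}$, and Fitzpatrick and Phelps [8] obtained a converse under an invertibility condition. If $\partial K$ is only of class $C^{p,1}$, Rademacher's theorem still supplies a $p$th derivative of $P_K$ almost everywhere. Holmes made this observation for first derivatives, in answer to Kruskal [12]. We ask how small a set of directions can be if, for every such $K$, one of them is to point to a boundary point along whose normal ray this derivative exists.

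The question is a special case of one about arbitrary maps. Call $E\subset R^n$ *universal* if every map $R^n\to R^m$ of class $C^{d-1,1}$ is $d$ times differentiable at some point of $E$. Our main result is that the infimum of the Hausdorff dimensions of universal sets is $n-r$, with $r$ as in the abstract. For real-valued functions and $d\ge3$, the integer $r$ is the largest one such that

$$r(n-r)\ge\binom{r+d-1}{d}.$$

For convex bodies in $R^5$, for example, the critical dimension for the second derivative of $P_K$ is two, because cubic surfaces contain lines. For the third derivative it is three, because a general quartic surface contains none. We do not decide when the infimum is attained.

For $d=1$ the subject is well developed. Preiss [14] discovered null universal sets for $m=1<n$, and Doré and Maleva [6] found compact ones of dimension one. The closest result is that of Preiss and Speight [15], who obtained universal sets of dimension arbitrarily near $m$ when $m<n$. For results in the opposite direction see [1].

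Section 1 computes $r$. Universal sets are constructed in §2, by an iteration of the kind introduced in [3] and [14]. The lower bound is proved in §4 and rests on two further theorems. The first, in §3, is a sharp dimension estimate for positive measures which solve a homogeneous differential equation with constant coefficients. The second, in the Appendix, produces a convex function with corners of uniform size along any bounded part of a real algebraic hypersurface. We return to metric projections in §5.

**1. Preliminaries.** Fix $n,m,d\ge1$. Let $\mathcal L$ be the space of symmetric $d$-linear maps from $R^n$ to $R^m$, with the Hilbert–Schmidt inner product. We identify $N\in\mathcal L$ with the system of $m$ forms $N(\xi)=N(\xi,\dots,\xi)$. For a measure $\mu$, the equation $N(\partial)\mu=0$ then means that $\int\langle N,D^dv\rangle\,d\mu=0$ for all test maps $v$.

For a subspace $W\subset R^n$, let $\mathcal M_W$ consist of those $S\in\mathcal L$ with $S(v,\cdot,\dots,\cdot)=0$ for all $v\perp W$. Then

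$$\mathcal M_W^\perp=\{N: N(\xi)=0\text{ for all }\xi\in W\}.\tag{1.1}$$

Let $\mathcal B_j$ be the union of the spaces (1.1) over all $W$ of dimension $j$. It is a closed semialgebraic cone. We define $r=r(n,m,d)$ to be the largest $j$ for which $\mathcal B_j$ has an interior point. Thus $0\le r<n$.

**Lemma 1.** *The integer $r$ is the largest dimension of a subspace of $\mathbb C^n$ on which $m$ general complex forms of degree $d$ vanish. If $d=1$, then $r=\max(n-m,0)$. If $d\ge2$ and $1\le j\le n$, then $j\le r$ if and only if*

$$j(n-j)\ge m\binom{j+d-1}{d}\quad\text{and}\quad 2j\le n-m+1.\tag{1.2}$$

**Proof.** The pairs $(W,N)$ with $\dim W=j$ and $N|W=0$ form a vector bundle over the Grassmannian. By Sard's theorem, $\mathcal B_j$ has interior exactly when $(W,N)\mapsto N$ has surjective differential somewhere. In the standard charts this map is a real polynomial map. So surjectivity holds at some real point exactly when it holds at some complex point, that is, when the general complex system vanishes on a $j$-dimensional subspace. For $d\ge2$, Debarre and Manivel [5, Théorème 2.1] proved that this is equivalent to (1.2). The case $d=1$ is linear algebra. q.e.d.

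For $m=1$ and $d\ge3$ the second condition in (1.2) follows from the first, since $(j+1)(j+2)\ge6j$.

We write $Ju=(u,Du,\dots,D^{d-1}u)$. The map $u$ is of class $C^{d-1,1}$ if $Ju$ is locally Lipschitz, and is *$d$ times differentiable* at $x$ if $D^{d-1}u$ is Fréchet differentiable there. This is the case at every Lebesgue point of $D^du$: the difference quotients of $D^{d-1}u$ are uniformly Lipschitz, and their derivatives converge in $L^1_{\rm loc}$ to a constant. The dimension of a set always means its Hausdorff dimension.

**2. Construction of universal sets.** The following theorem gives the upper bound.

**Theorem 1.** *For every $\tau>0$ there is a $G_\delta$ set $E\subset R^n$ of dimension at most $n-r+\tau$ such that, for every $C^{d-1,1}$ map $u$ from an open ball to $R^m$, the set $E$ contains a Lebesgue point of $D^du$.*

**Proof.** We may assume $r\ge1$. Give each interval $[k,k+1]$ unit mass and trisect repeatedly, dividing the mass in the proportions $a,1-2a,a$. The $r$-fold product $\nu$ of the resulting measure is doubling, and for small $a$ it is carried by a set of dimension less than $\tau$.

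Take a countable dense family $\mathcal W$ of $r$-dimensional subspaces. For $W\in\mathcal W$ let $\mu_W$ be the product of an isometric copy of $\nu$ on $W$ with Lebesgue measure on $W^\perp$. All the $\mu_W$ are carried by one set of zero $(n-r+\tau)$-dimensional measure. We may take this set in the form $E=\bigcap U_j$, with $U_j$ open.

After multiplying $u$ by a constant and by a cutoff equal to one on a ball $\Omega_0$, we may suppose that $S=D^du$ is defined on $R^n$ and $|S|\le1$. Let $\mathcal D$ be the set of its Lebesgue points. Choose $N_0$ so that the closed ball of radius 8 about $N_0$ lies in $\mathcal B_r$. Put $\delta_i=2^{-i}$ and $\lambda_i=\delta_i^2/4$, and choose positive $w_i,\varepsilon_i$ with

$$\sum w_i\lambda_i^{-\beta}\le c_0,\qquad \varepsilon_{i+1}\le\varepsilon_i/2,\qquad 2\varepsilon_i\le\min(w_i,\,2^{-i}\delta_i^2/16).\tag{2.1}$$

Here $\beta\ge1$ is large and $c_0$ is small, depending only on $n,m,d,N_0$ and $\nu$.

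We shall select points $x_j\in\mathcal D$, numbers $\rho_j>0$, and open balls $\Omega_j\ni x_j$. With $A_j=S(x_j)$, and with $\operatorname{av}$ denoting the Lebesgue average, put

$$m_j(x)^2=\sup_{0<t\le\rho_j}\operatorname{av}_{B(x,t)}|S-A_j|^2,$$

$$\Phi_j(A)=\langle N_0,A\rangle+2|A|^2-\sum_{1\le i\le j}2^{-i}|A-A_i|^2,$$

$$\Psi_j(x)=\Phi_j(S(x))-\sum_{1\le i\le j}w_i1_{\{m_i\ge\delta_i\}}(x),\qquad s_j=\sup_{\mathcal D\cap\Omega_j}\Psi_j.$$

Suppose the choices have been made through stage $j\ge0$. Lemma 2 below provides $x_{j+1}\in\mathcal D\cap\Omega_j\cap U_{j+1}$ with $\Psi_j(x_{j+1})>s_j-\varepsilon_{j+1}$. Take $\rho_{j+1}$ so small that $m_{j+1}(x_{j+1})<\delta_{j+1}$. Take $\Omega_{j+1}$ of radius at most $\delta_{j+1}$, with closure in $\Omega_j\cap U_{j+1}$. Then $s_{j+1}>s_j-\varepsilon_{j+1}$.

If $x\in\mathcal D\cap\Omega_j$ and $\Psi_j(x)>s_j-\varepsilon_{j+1}$, then for $1\le i\le j$ we have $\Psi_i(x)>s_{i-1}-2\varepsilon_i\ge\Psi_{i-1}(x)-2\varepsilon_i$. By (2.1),

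$$m_i(x)<\delta_i,\qquad |S(x)-A_i|\le\delta_i/4\qquad(1\le i\le j).\tag{2.2}$$

Hence the $A_j$ converge. The $x_j$ converge to a point $x_\infty\in E\cap\Omega_0$, and $m_i(x_\infty)\le\delta_i$ for all $i$ by lower semicontinuity. So $x_\infty$ is a Lebesgue point of $S$. It remains to justify the inductive step.

**Lemma 2.** *The supremum of $\Psi_j$ over $\mathcal D\cap\Omega_j\cap U_{j+1}$ equals $s_j$.*

**Proof.** Let $\varepsilon<\varepsilon_{j+1}$ be small. Choose $x\in\mathcal D\cap\Omega_j$ with $\Psi_j(x)>s_j-\varepsilon$, and put $A=S(x)$. Since $\nabla\Phi_j(A)\in\mathcal B_r$, a small rotation gives $W\in\mathcal W$ and $N\in\mathcal M_W^\perp$ with $|N-\nabla\Phi_j(A)|\le\varepsilon$. Put $V=W^\perp$ and $g=\langle N,A-S\rangle$.

The functional $\langle N,\cdot\rangle$ vanishes on $\mathcal M_W$, so it involves only derivatives of $D^{d-1}u$ along $V$. Thus

$$g=\operatorname{div}_VG\quad\text{a.e.},\tag{2.3}$$

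where $G:R^n\to V$ satisfies $G(y)=o(|y-x|)$ and has Lipschitz constant bounded in terms of $n,m,d,N_0$.

Let $R$ be small; below, $o(\cdot)$ refers to $R\to0$. Put $f=|S-A|^21_{B(x,3R)}$, so that $\int f=o(R^n)$. Let $Mf$ be its centered maximal function, and let $\psi=\sum_{i\le j}w_i1_{\{Mf\ge\lambda_i\}}$.

If $y\in B(x,2R)$ and $Mf(y)<\lambda_i$, then $m_i(y)<\delta_i$. For radii $t\le R$ this follows from (2.2). For $R\le t\le t_0$, with $t_0$ small and fixed, it follows from (2.2) and the Lebesgue property at $x$. For $t_0\le t\le\rho_i$ it follows by continuity from $m_i(x)<\delta_i$. Expanding the quadratic function $\Phi_j$ about $A$, we obtain

$$\varepsilon\ge\Psi_j(y)-\Psi_j(x)\ge f(y)-g(y)-\psi(y)-2\varepsilon,\qquad y\in\mathcal D\cap B(x,2R).\tag{2.4}$$

Let $Q(y,t)$ be the product of the balls of radius $t$ in $V$ and $W$, centered at $y$. Suppose $y\in B(x,R)$ and $a=Mf(y)\ge\lambda_i$, where $i\le j$. Choose $t$ with $\operatorname{av}_{B(y,t)}f\ge a/2$. Then $t=o(R)$, and $\operatorname{av}_{Q(y,t)}f\ge2^{-n-1}a$.

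The proportion of $Q(y,t)$ on which $Mf\ge\lambda$ is at most $Ca/\lambda$. Indeed, if $\lambda>3^na$, only radii below $t$ matter, and the weak type inequality applies to $f1_{B(y,3t)}$. Hence $\operatorname{av}_{Q(y,t)}\psi\le Cc_0a$. For small $c_0$ and $\varepsilon$, (2.4) now yields

$$\operatorname{av}_{Q(y,t)}g\ge2^{-n-2}\lambda_i.$$

By (2.3) and the divergence theorem, the mean of $g$ over a disc of radius $t$ parallel to $V$ agrees a.e. with a $(C/t)$-Lipschitz function of the position of the disc in $W$. These means therefore exceed $c\lambda_i$ over a ball in $W$ of radius $c\lambda_it$.

Let $\omega$ be a multiple of a mollification of $\mu_W$. It is absolutely continuous, invariant along $V$, and doubling with a fixed constant. Consequently

$$\int_{Q(y,2t)}g^+\,d\omega\ge c\lambda_i^\beta\,\omega(Q(y,10t)).\tag{2.5}$$

Let $0\le\zeta\le1$ be a smooth cutoff supported in $B(x,R)$, equal to one on $B(x,R/2)$, with gradient $O(1/R)$. Normalize $\omega$ by $\int\zeta\,d\omega=1$. Apply the Vitali covering lemma to (2.5), separately for each $i$, noting that $\zeta$ varies by $o(1)$ on each $Q(y,10t)$. By (2.1),

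$$\int\zeta\psi\,d\omega\le\tfrac12\int\zeta g^+\,d\omega+o(1).$$

Also $g^+\le g+\psi+3\varepsilon$ by (2.4), and $\int\zeta g\,d\omega=o(1)$ by (2.3). All these estimates are uniform in the mollification. We can thus fix $R$ so that $\int\zeta(g^++\psi)\,d\omega\le10\varepsilon$.

Since the open set $U_{j+1}$ carries $\mu_W$, a fine enough mollification gives it at least half the mass of $\zeta\omega$. So some $y\in\mathcal D\cap U_{j+1}\cap B(x,R)$ has $g^+(y)+\psi(y)\le20\varepsilon$. By (2.4), $\Psi_j(y)\ge s_j-23\varepsilon$. This proves the lemma and Theorem 1. q.e.d.

**3. The dimension of positive solutions.** If $N$ vanishes on $W$, then Lebesgue measure on $W^\perp$ solves $N(\partial)\mu=0$. We show that no positive solution has smaller dimension than the smallest of these examples. Arroyo-Rabasa, De Philippis, Hirsch and Rindler [2] obtained dimension bounds by projecting onto subspaces on which the operator is elliptic, and they raise the question whether flat examples are extremal. For a single form of odd degree, ellipticity is available only on lines, so we need a different argument.

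Write $B_t=B(0,t)$, and for a finite positive measure put

$$I_\delta(\mu)=(\mu\times\mu)\{(x,y):|x-y|\le\delta\}.$$

We recall that $I_\delta(\mu)$ is comparable to $\sum\mu(Q)^2$, summed over any grid of mesh comparable to $\delta$. It is also comparable to $\delta^n\int_{|\xi|\le1/\delta}|\hat\mu|^2$. For a complex measure $\nu$ the last expression is at most $CI_\delta(|\nu|)$.

**Theorem 2.** *Let $N$ be a system of real forms of degree $d$ on $R^n$ which vanishes on no subspace of dimension greater than $j$, and let $s<n-j$. Then every finite positive solution of $N(\partial)\mu=0$ in $B_2$ satisfies*

$$I_\delta(\mu|B_1)\le C\delta^s\mu(B_2)^2,\qquad 0<\delta\le1.\tag{3.1}$$

*One constant $C$ serves for all systems sufficiently near $N$.*

**Proof.** We begin with a remark. Suppose (3.1) holds for $N$ with exponent $s'$. Let $\mu_k$ be positive measures on $B_2$, of mass at most one, with $N(\partial)\mu_k\to0$ as distributions. Their weak limits are solutions. Hence, for each fixed $\eta\in(0,1)$,

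$$I_\eta(\mu_k|B_{1/2})\le 2C\eta^{s'}\quad\text{for large }k.\tag{3.2}$$

Let $\kappa(\delta)\le1$ be the supremum of $I_\delta(\mu|B_1)$ over positive solutions with $\mu(B_2)\le1$. For a unit vector $v$, let $\pi$ be the orthogonal projection onto $v^\perp$, and define $\kappa_v(\delta)$ likewise, using the image measure $\pi(\mu|B_1)$. By covering and rescaling, replacing $B_1$ with $B_{3/2}$ changes these quantities by at most a constant factor.

The last assertion of the theorem follows from the first. Take $s<s'<n-j$ and fix a small $\eta$. For systems near $N$, apply (3.2) on balls of radius $2\delta$ and sum. For small $\delta$ this gives $\kappa(\eta\delta)\le C\eta^{s'}\kappa(\delta)$, with $C$ independent of $\eta$. Choose $\eta$ with $C\eta^{s'}\le\eta^s$ and iterate.

We prove (3.1) by induction on $n$. It is trivial for $s\le0$, so we may assume $N\ne0$. Take a smooth cutoff $0\le\zeta\le1$, equal to one on $B_1$ and supported in $B_{5/4}$. Then

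$$N(\partial)(\zeta\mu)=\sum_{|\alpha|<d}\partial^\alpha\nu_\alpha,\qquad|\nu_\alpha|\le C\mu|B_{3/2}.\tag{3.3}$$

*Step 1. For every $v$ and every $s<n-j$ we have $\kappa_v(\delta)=O(\delta^{s-1})$.*

We may assume $s>1$. Take $s<s'<n-j$. Project (3.3) onto $v^\perp$, and put $\mu'=\pi(\zeta\mu)$, $\tilde\mu=\pi(\mu|B_{3/2})$. Rescale $\mu'$ from a ball $B(x,2\delta)$ to $B_2$, and divide by $\tilde\mu(B(x,2\delta))$. The result solves the equation for $N|v^\perp$ up to a distribution of size $O(\delta)$. By induction and (3.2), for fixed $\eta$ and small $\delta$,

$$I_{\eta\delta}(\mu'|B(x,\delta/2))\le C\eta^{s'-1}\tilde\mu(B(x,2\delta))^2.$$

Summation gives $\kappa_v(\eta\delta)\le C\eta^{s'-1}\kappa_v(\delta)$. We choose $\eta$ and iterate as before.

*Step 2.* Use coordinates $\xi=(\xi',\xi_n)$ with last axis $v$. We claim that for $s<n-j$ there is $\eta=\eta(v,s)>0$ with the following property. Let $\varphi$ be smooth on $v^\perp$, with bounded derivatives of every positive order and $|\nabla\varphi|\le\eta$. Put $\Sigma_h=\{\xi\in B_2:|\xi_n-\varphi(\xi')|<h\}$. Then for solutions of mass at most one,

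$$\delta^n\int_{\delta^{-1}\Sigma_h}|\widehat{\zeta\mu}|^2\le C_\varphi h^s\kappa(\delta/h),\qquad h\le1,\ \delta\le ch.\tag{3.4}$$

We shall use the inequality

$$\Big\|\sum_{z\in \ell\mathbb Z^k}e^{-iz\cdot\xi}g_z\Big\|_{L^2(R^k)}^2\le C\sum_z\sum_{|\alpha|\le k}\ell^{-2|\alpha|}\|\partial^\alpha g_z\|_2^2.\tag{3.5}$$

It follows from Plancherel's theorem and Cauchy's inequality, since $\sum_z(1+|x-z|/\ell)^{-2k}$ is bounded.

Put $w(\xi')=(1+|\xi'|^2)^{-n}$ and $T\nu(\xi')=w(\xi')\hat\nu(\xi',\varphi(\xi'))$. Let $\Delta(R)\le\|w\|_2$ be the best constant in

$$\|T(a\mu)\|_2\le\Delta(R)\,\mu(B(x,4R)).$$

Here $\mu$ is any positive solution in $B(x,4R)$, and $a$ is any complex Borel function with $|a|\le1_{B(x,R)}$.

Take $x=0$. Divide $B_R$ into cubes of side $\ell=\eta R/\sqrt n$, and group them into columns $Z$ parallel to $v$, with axes through the points $z\in\ell\mathbb Z^{n-1}$. Apply (3.5) to $g_z=e^{iz\cdot\xi'}T(a1_Z\mu)$.

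Differentiating $g_z$ produces factors $x'-z$ and $x_n\partial^\alpha\varphi(\xi')$, and derivatives of $w$, which are $O(w)$. The first factors are $O(\ell)$. The second are $O(\ell^{|\alpha|})$: for $|\alpha|=1$ because $|\nabla\varphi|\le\eta$, and for $|\alpha|\ge2$ once $R\ge R_0(\varphi,\eta)$. Each factor is a function of $x$ times a function of $\xi'$, and the former can be absorbed into $a$.

Now use the triangle inequality among the cubes of each column. Writing $x_Q$ for the center of $Q$, we find for $\eta\le1/5$ and $R\ge R_0$

$$\|T(a\mu)\|_2^2\le C\Delta(\eta R)^2\sum_Z\Big(\sum_{Q\subset Z}\mu(B(x_Q,4\eta R))\Big)^2\le C\Delta(\eta R)^2\kappa_v(\eta)\,\mu(B_{4R})^2.$$

The constant $C$ depends only on $n$. By Step 1, used with an exponent larger than $s$, we can fix $\eta$ with $C\kappa_v(\eta)\le\eta^{s-1}$. Iteration gives $\Delta(R)^2\le C_\varphi R^{1-s}$ for $R\ge1$.

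To deduce (3.4), dilate $\zeta\mu$ by $1/\delta$ and divide it among cubes of side $1/h$. Multiply its Fourier transform by

$$w(\xi')\big(1+h^{-2}(\xi_n-\varphi(\xi'))^2\big)^{-1}.$$

This weight is bounded below on $\Sigma_h$, and its derivatives of order $k$ are at most $C_\varphi h^{-k}$ times the weight. Apply (3.5) in $R^n$ with $\ell=1/h$, and integrate over the graphs $\xi_n=\varphi(\xi')+t$, absorbing $e^{-itx_n}$ into $a$. The left side of (3.4) is then at most

$$C_\varphi\, h\,\Delta(\sqrt n/h)^2\,I_{\delta/h}(\mu|B_{3/2}),$$

which proves the claim.

*Step 3.* Fix $s<s'<n-j$. Every zero of $N$ is a regular zero of some derivative, possibly of order zero, of a component of $N$. So the zero set lies in finitely many smooth hypersurfaces. It is therefore covered by countably many graphs to which Step 2 applies with exponent $s'$.

Let $C_i$ be the corresponding constants in (3.4). Choose $h_i\le1/2$ with $\sum C_ih_i^{s'-s}$ as small as we please. Finitely many of the open sets $\Sigma_{h_i}$ cover the zeros of $N$ in $\overline B_1$, and $|N|$ is bounded below on the rest of $\overline B_1$. On the dilate of that remainder by $1/\delta$, (3.3) gives $|\widehat{\zeta\mu}|\le C'\delta\sum|\hat\nu_\alpha|$. Thus for small $\delta$

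$$\kappa(\delta)\le C\sum_iC_ih_i^{s'}\kappa(\delta/h_i)+C''\delta^2\kappa(\delta),$$

where the sum is finite and $C$ depends only on $n$. The last term can be absorbed, and we obtain $\delta^{-s}\kappa(\delta)\le\max_i(\delta/h_i)^{-s}\kappa(\delta/h_i)$. Hence $\delta^{-s}\kappa(\delta)$ is bounded. q.e.d.

**4. Sets of smaller dimension.** This section proves that the bound in Theorem 1 cannot be lowered.

**Theorem 3.** *Let $E\subset R^n$ be any set of dimension less than $n-r$. There is a map $u:R^n\to R^m$, with $Ju$ bounded and Lipschitz, such that at each point of $E$ some one-sided directional derivative of $D^{d-1}u$ fails to exist. Consequently the infimum of the dimensions of universal sets is $n-r$.*

We shall perturb a map repeatedly, so that its $d$th derivative stays bounded but converges at no point of $E$. This way of viewing the problem was suggested by the game of Malý and Zelený [13]. The first lemma supplies a convex set in which there is always room for the next perturbation.

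Let $q=2\dim\mathcal L$, and let $e_1,\dots,e_q$ be the vectors of an orthonormal basis of $\mathcal L$ together with their negatives.

**Lemma 3.** *There is a compact convex set $\Gamma\subset\mathcal L$, containing $0$, such that $\Gamma\cap(S+\mathcal M_W)$ has diameter at least one whenever $S\in\Gamma$ and $\dim W=r+1$.*

**Proof.** The cone $\mathcal B_{r+1}$ meets the hyperplane $\langle N,e_a\rangle=1$ in a semialgebraic set with empty interior. Let $X_a$ be the part of this set on which $\max_b\langle N,e_b\rangle=1$. By Theorem 5 of the Appendix, there is a convex function on the hyperplane whose subdifferentials on $X_a$ have diameter at least one.

The affine supports of this function at points of $X_a$ have the form $\langle S,\cdot\rangle$, with $S$ in a bounded set. Let $\Gamma_a$ be the closed convex hull of that set, or $\{0\}$ if $X_a$ is empty. Let $\Gamma$ be the sum of the $\Gamma_a$ and the unit ball. Then every $N\in\mathcal B_{r+1}$ attains its maximum over $\Gamma$ on a face of diameter at least one.

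Project $\Gamma$ orthogonally onto $\mathcal M_W^\perp\subset\mathcal B_{r+1}$. The fiber over an exposed point of the image is such a face. Exposed points are dense among extreme points, so by compactness the fibers over extreme points also have diameter at least one. By Carathéodory's theorem every fiber has diameter at least $1/(1+\dim\mathcal L)$. Now dilate and translate $\Gamma$. q.e.d.

The next two lemmas concern maps into $R^{mq}$. Their $d$th derivatives lie in $\mathcal H=\mathcal L^q$. Let $\mathcal B\subset\mathcal H$ be the cone of systems whose $mq$ forms vanish on a common subspace of dimension $r+1$. We work on the torus $\mathbb T^n$. The passage to positive solutions by magnification follows an idea of [4] and [2], and the counting of scales is modeled on [10].

**Lemma 4.** *Given $0<s<n-r$, $C_0>0$ and $\kappa>0$, there is $\eta>0$ with the following property. Let $\lambda$ be a probability measure and $\sigma$ an $\mathcal H$-valued measure on $\mathbb T^n$ such that*

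$$|\sigma|\le C_0\lambda,\qquad\Big|\int\langle D^dv,d\sigma\rangle\Big|\le\int|Jv|\,d\lambda\quad\text{for smooth }v.\tag{4.1}$$

*Let $U$ be a union of balls whose radii satisfy $\sum\rho_i^s<\eta$. Then, apart from a set of $\lambda$-measure at most $\kappa$, $U$ is covered by disjoint cubes $Q$ with $\operatorname{dist}(\sigma(Q),\mathcal B)\le\kappa\lambda(Q)$.*

**Proof.** Let $\mathcal N$ be the compact set of $N\in\mathcal H$ with $|N|\le C_0$ and $\operatorname{dist}(N,\mathcal B)\ge\kappa$. Choose $s<s'<n-r$, and $a>0$ with $(1-(4n+4)a)s'\ge s$. Call $Y=[a,1-a]^n$ the *core* of the unit cube, and define the cores of other cubes by scaling. By Theorem 2, used with an exponent larger than $s'$, there is an integer $b\ge1/a$ such that

$$I_{\sqrt n/b}(\mu|Y)<ab^{-s'}\tag{4.2}$$

whenever $\mu\ge0$ has mass at most one and solves $N(\partial)\mu=0$ in the open unit cube, for some $N\in\mathcal N$.

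Consider a translate of the $b$-adic grid, and let $Q_l(x)$ be its cube of generation $l$ containing $x$. Under $\lambda$, the quotients $X_l=\sigma(Q_l)/\lambda(Q_l)$ form a martingale bounded by $C_0$. Call $Q$ *regular* if the rescaled and normalized restriction of $\lambda$ to $Q$ satisfies (4.2).

There is an integer $L$, independent of $\lambda,\sigma$ and the grid, such that $Q_l$ is regular whenever $X_l\in\mathcal N$ and

$$l\ge L,\qquad \mathbb E\big(|X_{l+L}-X_l|^2\mid Q_l\big)\le1/L.\tag{4.3}$$

Otherwise take counterexamples with $L\to\infty$. Along a subsequence $X_l\to N\in\mathcal N$, and the rescaled measures $\lambda$ tend weakly to some $\mu$. By (4.3) the rescaled measures $\sigma$ tend to $N\mu$. Since $l\to\infty$, (4.1) gives $N(\partial)\mu=0$ in the open cube. The left side of (4.2) is upper semicontinuous in $\mu$, so this is a contradiction.

Call an index $l$ *exceptional* for $x$ in any of the following cases.

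(i) Condition (4.3) fails. By orthogonality of martingale increments, the expected number of such indices is at most $L+L^2C_0^2$.

(ii) The cube $Q_{l+1}(x)$ is not contained in the core of $Q_l(x)$. For fixed $x$ and a uniformly random translate of the grid, these events are independent and have probability at most $4na$.

(iii) The cube $Q_l(x)$ is regular, its core contains $Q_{l+1}(x)$, and $\lambda(Q_{l+1})>b^{-s'}\lambda(Q_l)$. By (4.2), the conditional probability of this given $Q_l$ is at most $a$.

Apply Markov's inequality to (i), the Hoeffding–Azuma inequality to (ii) and (iii), and then Fubini's theorem. We obtain $l_0$, independent of $\lambda$ and $\sigma$, and a translate of the grid with the following property. Outside a set of measure $\kappa/2$, at most $(4n+4)al$ of the indices below $l$ are exceptional, for every $l\ge l_0$.

If such a point also has $X_l\in\mathcal N$ for all $l$, then $\lambda(Q_l(x))\le b^{-sl}$ for $l\ge l_0$. For small $\eta$, the points of this kind in $U$ have measure at most $C\sum\rho_i^s\le\kappa/2$. Almost every other point outside the discarded set lies in a cube with $X_l\notin\mathcal N$. Take the maximal such cubes. q.e.d.

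**Lemma 5.** *Let $S\in\Gamma$ and $\varepsilon>0$. There are an open set $U\supset E$ and $C^{d-1,1}$ maps $v_1,\dots,v_q:R^n\to R^m$, smooth on $U$, such that*

$$|Jv_a|\le\varepsilon,\qquad\operatorname{dist}(S+D^dv_a,\Gamma)\le\varepsilon\ \text{ a.e.},\qquad\sum_a\langle e_a,D^dv_a\rangle\ge1-\varepsilon\ \text{ on }U.$$

**Proof.** We seek periodic maps, and assume $\varepsilon<1$. Put $e=(e_a)\in\mathcal H$ and $\mathcal C=(\Gamma-S)^q$, and let $h\ge0$ be the support function of $\mathcal C$.For $W$ of dimension $r+1$, maximize each $\langle e_a,\cdot\rangle$ over $(\Gamma-S)\cap\mathcal M_W$. By Lemma 3 the maxima add up to at least one. In view of (1.1),

$$h(te+N)\ge t\qquad(t\ge0,\ N\in\mathcal B).\tag{4.4}$$

Choose $\dim E<s<n-r$. Let $U$ be a union of open balls covering the image of $E$ in $\mathbb T^n$, with $\sum\rho_i^s$ very small. Let $\mathcal V$ be the convex set of smooth $v:\mathbb T^n\to R^{mq}$ with $|Jv|\le\varepsilon$ and $\operatorname{dist}(D^dv,\mathcal C)\le\varepsilon$. We claim that for each compact $U'\subset U$, some $v\in\mathcal V$ has $\langle e,D^dv\rangle>1-\varepsilon$ on $U'$.

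If not, the separation theorem gives a probability measure $\mu$ on $U'$ with $\int\langle e,D^dv\rangle\,d\mu\le1-\varepsilon$ throughout $\mathcal V$. The constraints defining $\mathcal V$ describe a convex neighborhood of zero in a space of pairs of continuous maps. Extend our functional from the pairs $(D^dv,Jv)$ to that space by the Hahn–Banach theorem. We obtain vector measures $T,\nu$ with

$$\int\langle e,D^dv\rangle\,d\mu=\int\langle D^dv,dT\rangle+\int\langle Jv,d\nu\rangle,$$

$$\int h(dT)+\varepsilon\|T\|+\varepsilon\|\nu\|\le1-\varepsilon.\tag{4.5}$$

The measure $\lambda=\mu+|T|+|\nu|$ has mass between $1$ and $1/\varepsilon$. After normalization, Lemma 4 applies to $\lambda$ and $\sigma=T-e\mu$, with $C_0=1+|e|$. On each of the resulting cubes, (4.4) gives $h(T(Q))\ge\mu(Q)-C\kappa\lambda(Q)$. Since $h$ is nonnegative and sublinear,

$$\int h(dT)\ge1-(C+1)\kappa/\varepsilon.$$

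This contradicts (4.5) if $\kappa$, and then $U$, were chosen small enough.

Exhaust $U$ by compact sets and pass to a weak* limit. This gives a map $v$ satisfying the required inequalities almost everywhere. On $U$, replace $v$ by $\sum\chi_i(v*\phi_i)$, where $(\chi_i)$ is a locally finite partition of unity and the $\phi_i$ are mollifiers. When these are fine enough, the change in $Jv$ is as small as we wish and vanishes at $\partial U$, and the new $d$th derivative is uniformly close to $\sum\chi_i(D^dv*\phi_i)$. Thus the inequalities hold with $2\varepsilon$ in place of $\varepsilon$, which suffices. q.e.d.

Call a $C^{d-1,1}$ map $u:R^n\to R^m$ *admissible* if it is smooth on a neighborhood of $E$ and $\operatorname{ess\,sup}\operatorname{dist}(D^du,\Gamma)<1$. The admissible maps form a convex set.

**Lemma 6.** *Let $u$ be admissible and smooth on the open set $O\supset E$, and let $\omega$ be a positive continuous function on $O$. There are admissible maps $u_1,\dots,u_q$, equal to $u$ off $O$, with $|J(u_a-u)|\le\omega$ on $O$ and*

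$$\sum_a\langle e_a,D^d(u_a-u)\rangle\ge\tfrac12\quad\text{on }E.\tag{4.6}$$

**Proof.** We may assume $\omega\le\min(1,\operatorname{dist}(\cdot,\partial O))$. Take a locally finite smooth partition of unity $(\chi_i)$ on $O$, with compact supports on which $D^du$ has uniformly small oscillation. Let $S_i$ be the point of $\Gamma$ nearest to one value of $D^du$ on the $i$th support. Apply Lemma 5 to $S_i$ and a small $\varepsilon_i$, obtaining maps $v_a^i$. Put $u_a=u+\sum\chi_iv_a^i$. Then a.e. on $O$,

$$D^du_a=\sum\chi_i(S_i+D^dv_a^i)+\sum\chi_i(D^du-S_i)+\text{terms linear in the }Jv_a^i.$$

Almost everywhere off $O$ we have $D^du_a=D^du$. All the assertions follow when the oscillation and the $\varepsilon_i$ are small enough. q.e.d.

**Proof of Theorem 3.** We construct admissible maps $u^{(k)}$, starting with $u^{(1)}=0$. Each is presented as a finite convex combination of admissible maps. A *step* replaces one member of the combination by its $q$ successors from Lemma 6, which share its weight equally.

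A *round* starts with the current map, regarded as a combination with one member. It carries out, one at a time, all the steps in the $q$-ary tree of depth $L$, where $L$ is fixed below. We perform infinitely many rounds.

Let $M$ bound $|D^du|$ for all admissible $u$, and put $\gamma=1/(8q^2)$. Fix $x\in E$. At a given step, let $A$ be the $d$th derivative at $x$ of the member being replaced, and let $A+C_a$ be those of its successors. By (4.6), $q^{-1}\sum|C_a|^2\ge2\gamma$. Therefore, if $|q^{-1}\sum C_a|\le\gamma/(2M)$, some successor satisfies

$$|A+C_a|^2\ge|A|^2+\gamma.$$

Take $L>M^2/\gamma$. Following such successors down the tree, we see that in every round some step has $|q^{-1}\sum C_a|>\gamma/(2M)$. At that step

$$|D^du^{(k+1)}(x)-D^du^{(k)}(x)|\ge q^{-L}\gamma/(2M).$$

So $D^du^{(k)}(x)$ does not converge.

We now specify $O$ and $\omega$. Let $O_k\supset E$ be decreasing open sets on which all members at stage $k$ are smooth. For $x\in O_k$, let $2\rho_k(x)$ be the supremum of the $t\le1/k$ such that $B(x,t)\subset O_k$ and $D^du^{(k)}$ oscillates by at most $1/k$ on this ball. The function $\rho_k$ is positive and $\frac12$-Lipschitz. At step $k$ use $O=O_k$ and $\omega=2^{-k}\min_{i\le k}\rho_i$.

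Then $u^{(k)}$ converges to a map $u$ with $Ju$ bounded and Lipschitz, and $|J(u-u^{(k)})|\le2^{1-k}\rho_k$ on $O_k$. Hence, for $x\in E$, $|h|\le1$ and $\rho=\rho_k(x)$,

$$\frac{D^{d-1}u(x+\rho h)-D^{d-1}u(x)}{\rho}-D^du^{(k)}(x)h\to0.$$

If all one-sided directional derivatives existed at $x$, then $D^du^{(k)}(x)$ would converge. This proves the first assertion, and the second follows with Theorem 1. q.e.d.

**5. Derivatives of the metric projection.** Let $n,p\ge1$. Denote by $\mathcal K_p$ the class of compact convex neighborhoods $K$ of the origin in $R^{n+1}$ whose gauge $\rho=\rho_K$ is of class $C^{p,1}$ away from the origin. We need a pointwise version of the theorems of [11] and [8].

**Lemma 7.** *Let $K\in\mathcal K_p$, $x\notin K$ and $y=P_K(x)$. Then $P_K$ is of class $C^{p-1,1}$ near $x$. It is $p$ times differentiable at $x$ if and only if $\rho$ is $p+1$ times differentiable at $y$.*

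**Proof.** The $C^{p-1,1}$ map

$$\Theta(z)=z/\rho(z)+\rho(z)\nabla\rho(z)$$

takes the open ray through each boundary point onto the open normal ray at that point. So it is a bijection from $R^{n+1}\setminus\{0\}$ to $R^{n+1}\setminus K$. By Euler's relation,

$$\Theta^{-1}(x)=\langle x-P_K(x),P_K(x)\rangle P_K(x),\qquad P_K=\Theta^{-1}/(\rho\circ\Theta^{-1}).\tag{5.1}$$

The first formula shows that $\Theta^{-1}$ is locally Lipschitz. Hence it is of class $C^{p-1,1}$, and it is $p$ times differentiable at $x$ exactly when $\Theta$ is so at $\Theta^{-1}(x)$. Since $\rho$ is of class $C^p$, (5.1) identifies the former condition with $p$-fold differentiability of $P_K$ at $x$. By homogeneity, the latter is equivalent to $p$-fold differentiability of $\nabla\rho$ at $y$. q.e.d.

**Theorem 4.** *Let $r=r(n,1,p+1)$.*

(a) *For each $\tau>0$ there is $E\subset S^n$, of dimension at most $n-r+\tau$, with the following property. Every $K\in\mathcal K_p$ has a boundary point $y$ with $y/|y|\in E$ such that $P_K$ is $p$ times differentiable at every point of the open normal ray at $y$.*

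(b) *If $E\subset S^n$ has dimension less than $n-r$, there is $K\in\mathcal K_p$ such that, whenever $y\in\partial K$ and $y/|y|\in E$, the map $P_K$ is $p$ times differentiable at no point of the open normal ray at $y$.*

**Proof.** For (a), place the set of Theorem 1 in the hyperplane $z_{n+1}=1$ and project it radially onto the sphere. Apply Theorem 1 to the restriction of $\rho$ to this hyperplane, then use homogeneity and Lemma 7.

For (b), project stereographically from a point outside $E$, and take $u$ from Theorem 3. The function $e^{-|x|^2}u(x)$ pulls back to a $C^{p,1}$ function $f$ on the whole sphere, which is $p+1$ times differentiable at no point of $E$. For small $\varepsilon>0$ the function $|z|(1+\varepsilon f(z/|z|))$ is convex and positive away from the origin. It is therefore the gauge of some $K\in\mathcal K_p$, and Lemma 7 applies. q.e.d.

## APPENDIX

**Corners of convex functions along algebraic sets.** By a theorem of Zajíček [16], a convex function can be made nondifferentiable on any countable union of graphs of differences of convex functions. Lemma 3 requires more: the size of the corners must stay bounded below, even near the singular points of an algebraic set.

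**Theorem 5.** *Let $X$ be a bounded subset of the zero set of a nonzero real polynomial on $R^k$. There is a convex function $f:R^k\to R$ with $\operatorname{diam}\partial f(x)\ge1$ for every $x\in X$.*

A *DC function* is a difference of finite convex functions on a Euclidean space. Compositions of DC functions are DC [9], and a smooth function agrees locally with a DC function. If $G$ is DC and $L>0$, there is a DC function $G^\flat$ with

$$G^\flat(x,t)=tG(x/t)\qquad(t>0,\ |x|\le Lt).\tag{A.1}$$

Indeed, for convex $G$ take the supremum of $\langle a,x\rangle+bt$ over the affine supports $\langle a,\cdot\rangle+b$ of $G$ at points of $\overline B_L$.

Let $R^*$ be an ultrapower of $R$. It is a real closed field, to which every real function extends. Its finite elements form a valuation ring $\mathcal O$ with residue field $R$. We write $a=O(b)$ if $a\in b\mathcal O$, and call $a,b$ *comparable* if each is $O$ of the other. For a subfield $F$, put $\mathcal O_F=\mathcal O\cap F$.

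Call $y\in\mathcal O^k$ *thin over $F$* if there are a real DC function $G$ and a finite tuple $u$ from $\mathcal O_F$ such that $G(y,u)=0$ and the slope of $G(\cdot,u)$ at $y$ is not infinitesimal. Here the slope is the extension to $R^*$ of the real function

$$\limsup_{h\to0}|G(y+h,u)-G(y,u)|/|h|.$$

**Lemma 8.** *Let $F$ be real closed, with $R\subset F\subset R^*$. If the coordinates of $y\in\mathcal O^k$ are algebraically dependent over $F$, then $y$ is thin over $F$.*

**Proof.** We use induction on $k$, the case $k=0$ being vacuous. Let $\mathcal R$ be the set of positive $\sigma\in\mathcal O_F$ such that $|y-\theta|=O(\sigma)$ for some $\theta\in F^k$. Call $z$ *negligible* if $z/\sigma$ is infinitesimal for every $\sigma\in\mathcal R$.

We allow two substitutions. Each preserves algebraic dependence, and in each case thinness of the new point implies thinness of $y$.

(a) Replace $y$ by $(y-\theta)/\sigma$, with $\theta,\sigma$ as above. This is justified by (A.1). The new set $\mathcal R$ is $\mathcal O_F\cap\sigma^{-1}\mathcal R$.

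(b) Apply a polynomial map with coefficients in $\mathcal O_F$ whose Jacobian at $y$ is not infinitesimal. This leaves $\mathcal R$ unchanged. Indeed, the map and its local inverse have finite Lipschitz constants, and, being algebraic over $F$, they preserve points of $F^k$.

*Step 1. Choice of coordinates.* Write $y=(x,z)$, where the coordinates of $z$ are negligible; initially $z$ is empty. Call a polynomial $P$ over $F$, in the variables $x$, *stable* if for some $\sigma\in\mathcal R$

$$\sigma^{|\alpha|}\partial^\alpha P(x)=O(P(x))\quad\text{for all }\alpha.$$

If $P\ne0$ is stable, take $\theta$ over $F$ with $|x-\theta|=O(\sigma)$, and divide $P(\theta+\sigma\,\cdot)$ by its largest coefficient $c\in F$. Taylor's formula gives

$$P(x)=c\,Q((x-\theta)/\sigma),\tag{A.2}$$

where $Q$ has coefficients in $\mathcal O_F$ and its displayed value is a unit of $\mathcal O$. In particular $P(x)\ne0$.

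Suppose some polynomial is unstable, and let $P$ be one of least degree. Its first derivatives are stable, with a common $\sigma$. Choose $i$ with $|\partial_iP(x)|$ largest. By (A.2), this number is comparable to some nonzero $c\in F$. For $\tau\in\mathcal R$ with $\tau\le\sigma$, we have

$$\tau^{|\alpha|}\partial^\alpha P(x)=O(c\tau)\qquad(|\alpha|\ge1).$$

Since $P$ is unstable, $P(x)/c$ must be negligible.

Moreover, the polynomial $P(\theta+\sigma\,\cdot)/(c\sigma)$ has coefficients in $\mathcal O_F$, and its $i$th derivative at $(x-\theta)/\sigma$ is a unit. Use (a) to pass to $((x-\theta)/\sigma,z/\sigma)$, and then (b) to replace the $i$th coordinate by the value of this polynomial. This creates one more negligible coordinate, which we transfer to $z$.

After finitely many repetitions, all polynomials in $x$ are stable. The coordinates of $x$ are then algebraically independent, so $z$ is not empty. If $z=0$, take $G=z_1$. Otherwise we may suppose that $z_1=\max|z_i|>0$.

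*Step 2. Reduction of the number of variables.* There are two cases.

If $z_1$ is comparable to a positive $t\in F$, put $L=F(x)$ and $z'=z$. In this case $x$ is not empty, since otherwise the negligible element $t$ would belong to $\mathcal R$.

If $z_1$ is comparable to no element of $F$, put $t=z_1$, $L=F(x,t^{1/j}:j\ge1)$, and $z'=(z_2,z_3,\dots)$. By (A.2), nonzero terms $P(x)t^\beta$ with different rational exponents $\beta$ are never comparable. In particular $t$ is transcendental over $F(x)$.

In either case let $F'$ be the real closure of $L$ in $R^*$. The point $z'/t$ is finite, has fewer than $k$ coordinates, and is algebraically dependent over $F'$. By induction it is thin over $F'$, say by means of $G$ and $u'$.

Let $\Lambda$ be the set of values of DC functions at $(x,t,u)$, with $u$ a tuple from $\mathcal O_F$. We shall prove that

$$t\,\mathcal O_{F'}\subset\Lambda.\tag{A.3}$$

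Granting this, $G^\flat(z',tu',t)$ is expressed as a DC function of $y$ and parameters from $\mathcal O_F$. It vanishes at $y$, and its slope in the variables $z'$ is not infinitesimal. So $y$ is thin over $F$.

*Step 3. Proof of (A.3).* For positive $\tau\in\Lambda$, let $A_\tau=\{a\in\mathcal O:\tau a\in\Lambda\}$. This set contains $\Lambda$, and by (A.1) it is closed under DC functions. Hence it is closed under real smooth functions defined near the standard part of the argument. It is therefore a local ring, and it is henselian by the implicit function theorem.

If $\sigma\in\mathcal R$ and $a\in A_\sigma$, then $(t/\sigma)a\in A_\sigma$, so $a\in A_t$. In particular the coordinates of $(x-\theta)/\sigma$ lie in $A_t$. Thus the last factor in (A.2) is a unit of $A_t$.

The field $L$ has residue field $R$ and divisible value group. A henselian field with these properties is real closed [7, §4.3], so $F'$ is the henselization of $L$. By the universal property of henselization, it suffices to show that $\mathcal O_L\subset A_t$. In the first case of Step 2 this follows from (A.2).

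In the second case it is enough to show that every finite monomial $ct^\beta$, with $0<c\in F$ and $\beta$ rational, belongs to $A_t$. For then we can factor the dominant monomials out of a numerator and denominator, and write each nonzero element of $L$ as a monomial times a unit of $A_t$.

So we must show that $ct^{1+\beta}\in\Lambda$. This is clear if $\beta\ge0$ and $c$ is finite. If $\beta>0$ and $c$ is infinite, write $c=w^{-\beta}$. Then $w\in\mathcal O_F$ and $t=O(w)$, and (A.1) applies to $w(t/w)^{1+\beta}$.

If $\beta=-b<0$, write $c=w^b$. Then $w\in\mathcal O_F$ and $w/t$ is infinitesimal. For $b\ge1$, (A.1) applies to $t(w/t)^b$.

For $0<b<1$, choose a $C^2$ function $\chi$ with bounded second derivative, such that $\chi(v)=|v|^{2/b}$ for $|v|\le1$ and $\chi(v)\ge v^2$ otherwise. The function

$$H(t,v)=\inf_{0<a\le1}\big[(1-b)at+ba\,\chi(v/\sqrt a)\big]$$

becomes concave after a multiple of $v^2$ is subtracted, so it is DC. Take $v=w^{b/2}\in\mathcal O_F$. For $a\ge v^2$, the arithmetic–geometric mean inequality shows that the bracket is at least $t^{1-b}w^b$, with equality at $a=(w/t)^b$. For $a<v^2$ the bracket is at least $bw^b$, which is larger because $t$ is infinitesimal. Hence $ct^{1+\beta}=H(t,w^{b/2})\in\Lambda$. q.e.d.

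**Proof of Theorem 5.** For convex $f$, let $\Sigma(f)$ be the set of $x\in X$ with $\operatorname{diam}\partial f(x)\ge1$. We have $\Sigma(f_1)\cup\Sigma(f_2)\subset\Sigma(f_1+f_2)$. So if the theorem fails, some ultrafilter on $X$ contains none of the sets $\Sigma(f)$.

In the corresponding ultrapower, the identity map of $X$ represents a finite point whose coordinates are algebraically dependent over $R$. Apply Lemma 8 with $F=R$. We obtain convex functions $g_1,g_2$ and a real $c>0$ such that, on a set belonging to the ultrafilter, $g_1-g_2$ vanishes and has slope at least $c$. At these points $\partial\max(g_1,g_2)$ contains $\partial g_1\cup\partial g_2$, which has diameter at least $c$. Thus $\Sigma(c^{-1}\max(g_1,g_2))$ belongs to the ultrafilter, a contradiction. q.e.d.
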